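# EXACT CONTRACTION EXPONENTS OF COMMON-SCALE NORMAL MIXTURES FOR CONDITIONAL DISCRETE-CONTINUOUS DISTRIBUTIONS WITH CURVED INDICES

Claude

*Autonomous unpublished manuscript*

We study the covariate dependent normal mixture of Norets and Pelenis when $d$ bounded continuous covariates enter the true conditional distribution through $k<d$ analytic indices. The link is Hölder smooth and the latent response density is comparable to a normal density. Discrete responses may have growing supports, while discrete covariates have a fixed support. With the model and prior unchanged, the known contraction rate improves: $d$ is replaced by $(d+k)/2$. If the bordered Hessian of the indices is nonsingular at one point and the covariate density is bounded below, this rate is exact up to log factors for almost every link, in the sense of an explicit random perturbation. Matching bounds also hold for the average Kullback-Leibler risk of the predictive distributions. For $k\ge2$ quadratic indices without cross products, component specific scales remove the loss and give the $k$-dimensional rate up to a log factor.

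*Keywords and phrases:* Bayesian nonparametrics, lower bounds for posterior contraction, index models, bordered Hessian, mixtures of experts.

## 1. Introduction.

In this paper, we determine how far the posterior contraction rate of Norets and Pelenis (2022a), henceforth NP, can be improved when the data follow a nonlinear index model. NP offer their mixture as a flexible replacement for probit, ordered probit and Poisson regression. In each of these models the covariates act through an index, which in applications often contains squares, interactions or logarithms. It is thus natural to ask how much of such a structure the mixture can exploit when both the index and the link are unknown.

The rate in NP is designed for full Hölder classes, and it charges one dimension for every continuous covariate. If $k$ indices of $d$ covariates were known, only $k$ dimensions would be charged. We show that the posterior ends up halfway between the two. Our setting has analytic indices, bounded covariates, a fixed support for the discrete covariates, and a Hölder smooth latent response density comparable to a normal density. In this setting the posterior contracts, up to a log factor, at the NP rate for
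$$D=\frac{d+k}{2}=k+\frac{d-k}{2}$$
continuous covariates. If the level sets of the indices are curved and the covariate density is bounded below, then for almost every link it contracts no faster, again up to a log factor. Thus each direction along the level sets costs half a dimension, although the true distribution does not change in that direction. The results allow anisotropic smoothness in the responses and arbitrary growth of the supports of the discrete responses.

The upper bound needs a new approximation. NP multiply the true conditional density by a smooth artificial covariate density and approximate the product. We choose an artificial density that is very far from smooth: it concentrates near a sparse family of $k$-dimensional discs orthogonal to the level sets.

The lower bound is a property of the mixture, so it does not follow from a minimax argument. We show that the mixing weights split the covariate space into convex cells on which they are analytic in a quantitative sense. A determinant identity for the bordered Hessian forces some index to vary on every large cell, and a typical link is then too rough to be matched there.

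The convexity comes from the scale parameters being shared by all components. NP develop their theory for shared scales and use component specific scales in their applications. We show that this difference can change the contraction rate by a power of the sample size.

Several strands of earlier work are relevant. Rates over Hölder classes for this family of models are due to Norets and Pati (2017) and NP. They build on Ghosal, Ghosh, and van der Vaart (2000), Kruijer, Rousseau, and van der Vaart (2010), Shen, Tokdar, and Ghosal (2013), and Norets and Pelenis (2022b). Recent posterior asymptotics for softmax gates and for conditional densities include Bariletto et al. (2026) and Norets and Stenborg Petterson (2026). Approximation by mixtures of experts is studied by Jiang and Tanner (1999) and, for structured targets, by Wang and E (2025). Boix-Adsera and Rigollet (2025) prove lower bounds that compare sparse architectures.

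The closest antecedents of our exponent come from outside this literature. Slabs of thickness $h$ and width $\sqrt h$ aligned with level sets are used by Juditsky, Lepski, and Tsybakov (2009) and by Davydov (2012), and we borrow this geometry. In the first paper, $(d+1)/2$ is the effective dimension in sup-norm minimax estimation with a link of smoothness at most one and an index that has only two derivatives. In the second, $2/(d+1)$ is the saturation order of piecewise constants on convex partitions; see also Davydov, Kozynenko, and Skorokhodov (2020). Here the index can be a polynomial, the link has any smoothness, there are several indices, and the approximants are smooth mixtures that must also receive enough prior mass. To our knowledge, neither of our bounds was previously available for a mixture of experts. Deducing a posterior lower bound from an approximation obstruction and a prior mass bound follows Castillo (2008).

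Section 2 sets out the data generating process and Section 3 states the main results. Section 4 treats quadratic indices. Technical assumptions are collected in Section 5 and proofs in Section 6. Section 7 concludes, and auxiliary lemmas are in the Appendix.

## 2. Data Generating Process.

The response has $d_y$ discrete and $d_x$ continuous coordinates, with $q=d_y+d_x\ge1$. It is generated from a latent vector $v=(\tilde y,x)\in\mathbb R^q$. For $i\le d_y$, the points $1/N_i,\dots,(N_i-1)/N_i$ cut the line into $N_i\ge2$ cells, and $y_i=(j-1/2)/N_i$ when $\tilde y_i$ lies in the $j$th cell. The product of the cells that correspond to $y$ is $A_y$. The numbers $N_i$ can depend on the sample size $n$ in any way. For a continuous coordinate we set $N_i=\infty$.

The discrete covariate $z$, which may be absent, takes values in a fixed grid of the same kind with cells $A_z$. The continuous covariate $w$ takes values in $\mathcal W=[0,1]^{d_w}$. The data $\mathcal D_n$ are $n$ independent draws from a law $P_0$ with a fixed covariate distribution and
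$$p_0(y,x|z,w)=\int_{A_y}\phi(v)\,\psi_z(v,u(w))\,d\tilde y. \tag{2.1}$$
Here $\phi$ is the standard normal density in the relevant dimension, $u:\mathcal W\to\mathbb R^k$ is the vector of indices, and $\psi$ is the link.

Let $C^b$ be the space of functions with bounded derivatives up to order $\lceil b\rceil-1$ whose derivatives of that order are Hölder with exponent $b-\lceil b\rceil+1$. Fix $\beta,\beta_1,\dots,\beta_q>0$.

**DEFINITION 2.1.** *A link is admissible if, for each $z$, the function $\psi_z(v,t)$ on $\mathbb R^q\times\mathbb R^k$ is bounded away from zero, satisfies $\int\phi(v)\psi_z(v,t)dv=1$, and is bounded in $C^{\beta_i}(\mathbb R)$ as a function of each $v_i$ and in $C^\beta(\mathbb R^k)$ as a function of $t$, uniformly in the other arguments.*

Throughout, $u$ is real analytic on a convex open neighborhood of $\mathcal W$. Let $V$ be the linear span of all the gradients $\nabla u_l(w)$ and let $d=\dim V$. Typically $d=d_w$. We assume $1\le k<d$ and put $D=(d+k)/2$.

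**DEFINITION 2.2.** *The index $u$ is curved if the bordered Hessian*
$$H(w,\lambda)=\begin{pmatrix}\sum_{l=1}^k\lambda_l\nabla^2u_l(w)&u'(w)^\top\\ u'(w)&0\end{pmatrix},$$
*where $u'$ is the Jacobian, has rank $d+k$ for some $w\in\mathcal W$ and $\lambda\in\mathbb R^k$.*

Equivalently, $H(w,\lambda)$ is invertible on $V\times\mathbb R^k$. For $k=1$ and $d=d_w$, this says that some level surface has nonzero Gaussian curvature at some regular point.

For $J\subset\{1,\dots,d_y\}$ let $N_J=\prod_{i\in J}N_i$. For real $r\ge1$ define
$$\epsilon_n(r)=\min_J\left[\frac{N_J}{n}\right]^{1/\left(2+r/\beta+\sum_{i\le q,\ i\notin J}1/\beta_i\right)}. \tag{2.2}$$
This is the rate of NP for $r$ continuous covariates of smoothness $\beta$. For (2.1) their formula gives $\epsilon_n(d_w)$. It would give $\epsilon_n(k)$ if $u(w)$ were supplied as the covariate.

Minimizing over $J$ one coordinate at a time shows that $\epsilon_n(r)$ is the unique solution of
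$$n\epsilon^2=\epsilon^{-r/\beta}\prod_{i=1}^q\min\{N_i,\epsilon^{-1/\beta_i}\}. \tag{2.3}$$
In particular, $n^{-1/2}\le\epsilon_n(r)\le n^{-c}$ for some $c>0$. Taking logarithms in (2.3) also shows that $\epsilon_n(r)/\epsilon_n(r')$ is at most a negative power of $n$ when $r<r'$, for any sequences $N_i$.

## 3. Model and Main Results on Posterior Concentration.

The model is (3.1)–(3.2) of NP. It can be written as
$$p(y,x|z,w;\theta,m)=\sum_{j=1}^m\pi_j(z,w)\int_{A_y}\phi(v;\mu_j^v,\sigma^v)\,d\tilde y, \tag{3.1}$$
$$\pi_j(z,w)\propto\alpha_jK_j(w)\int_{A_z}\phi(\tilde z;\mu_j^z,\sigma^z)\,d\tilde z,\qquad K_j(w)=\exp\Big\{-\sum_{i=1}^{d_w}\frac{(w_i-\mu_{ji}^w)^2}{2(\sigma_i^w)^2}\Big\}. \tag{3.2}$$
The weights $\pi_j$ sum to one, and $\phi(\cdot;\mu,\sigma)$ is the normal density with mean $\mu$ and independent coordinates with standard deviations $\sigma_i$. The prior $\Pi$ on $m$ and $\theta=(\alpha,\mu,\sigma)$ is also that of NP and is recalled in Section 5.1. It uses no knowledge of $u$, $k$ or the smoothness.

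We identify a conditional distribution $p$ with the joint law $P$ that it forms with the true covariate distribution. The total variation distance $d_{TV}$ and the Kullback-Leibler divergence $KL$ refer to these joint laws. Let $\hat p_{i-1}$ be the posterior mean of $p$ given the first $i-1$ observations. The average loss in predictive log score is
$$\mathcal R_n=\frac1n\sum_{i=1}^nE_0\,KL(p_0,\hat p_{i-1}).$$

**THEOREM 3.1.** *Suppose that the data follow Section 2 with an admissible link and that the prior satisfies Section 5.1. Let $\epsilon_n=\epsilon_n(D)$. There is $t>0$ such that*
$$\Pi\big(d_{TV}(p,p_0)>\epsilon_n(\log n)^t\,\big|\,\mathcal D_n\big)\overset{P_0^n}{\to}0,$$
*and $\mathcal R_n\le\epsilon_n^2(\log n)^t$ for all large $n$.*

A matching lower bound cannot hold for every link, since some links are smoother than required. Section 5.2 attaches to each admissible $\psi$ a family of admissible links $\psi^\xi$, arbitrarily close to $\psi$ and indexed by a sequence $\xi$ of independent random signs. "Almost every link" refers to this family, in the spirit of prevalence (Hunt, Sauer, and Yorke (1992)).

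**THEOREM 3.2.** *Suppose in addition that $u$ is curved and that Assumption 5.1 (a covariate density bounded below) holds. Fix any admissible $\psi$ and any sequences $N_i$. There is $t>0$ such that, for almost every $\xi$, when the true link is $\psi^\xi$,*
$$\Pi\big(d_{TV}(p,p_0)\le\epsilon_n(\log n)^{-t}\,\big|\,\mathcal D_n\big)\overset{P_0^n}{\to}0,$$
*and $\mathcal R_n\ge\epsilon_n^2(\log n)^{-t}$ for all large $n$.*

The exact rate is therefore polynomially faster than $\epsilon_n(d_w)$ and polynomially slower than $\epsilon_n(k)$. The lower bound holds for a fixed link along the whole sequence of sample sizes. Its second part shows that averaging over the posterior does not remove the loss in cumulative log score.

## 4. Application to Quadratic Indices.

### 4.1. *Examples of Curved Indices.*

Every quadratic single index $u(w)=w^\top Sw/2+b^\top w$ with $d\ge2$ is curved. Here $S$ is symmetric and $V$ is spanned by $b$ and the range of $S$. If $S$ is invertible on $V$, the determinant of $H(w,1)$ on $V\times\mathbb R$ is the nonzero polynomial $-\det(S|_V)\,(Sw+b)^\top(S|_V)^{-1}(Sw+b)$. Otherwise the kernel of $S|_V$ is spanned by a unit vector $e$ with $b^\top e\ne0$. The determinant is then $-(b^\top e)^2$ times the product of the nonzero eigenvalues of $S$.

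For any $k<d_w$, the map
$$u_l(w)=w_l\quad(l<k),\qquad u_k(w)=w_k+\sum_{i>k}w_i^2 \tag{4.1}$$
has an invertible bordered Hessian at $\lambda=(0,\dots,0,1)$. At fixed $(w,\lambda)$, the determinant is a polynomial in the coefficients of $u$. Hence Lebesgue almost every polynomial map of a given degree at least two is curved.

### 4.2. *Component Specific Scales.*

As in the mixing weights of equation (4.1) in NP, replace $K_j$ in (3.2) by
$$K_j(w)=\exp\Big\{-\sum_{i=1}^{d_w}\frac{(w_i-\mu_{ji}^w)^2}{2(\sigma_i^ws_{ji})^2}\Big\}. \tag{4.2}$$
The $s_{ji}^{-2}$ are independent draws from a fixed Gamma distribution, independent of the other parameters. The rest of the model and prior is unchanged.

**THEOREM 4.1.** *Suppose that the assumptions of Theorem 3.1 hold and that each $u_l$ is a polynomial of degree at most two without cross products. For the model with kernels (4.2), both conclusions of Theorem 3.1 hold with $\epsilon_n$ replaced by*
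$$\bar\epsilon_n=\max\{\epsilon_n(k),\ n^{-\beta/(2\beta+2)}\}.$$
*In particular, $\bar\epsilon_n=\epsilon_n(k)$ when $k\ge2$.*

For example, take one continuous response, five covariates, $u(w)=|w|^2$ and $\beta=\beta_1=2$. Up to log factors, the NP formula gives $n^{-1/5}$, and the exact rate of their model in Theorem 3.2 is $n^{-1/4}$. Component specific scales attain $n^{-1/3}$, the rate for a known index.

## 5. Technical Assumptions.

### 5.1. *Assumptions on Prior.*

We use the conditions in Section 6.1 of NP. The number of components $m$, the scales $\sigma_i$ and the location coordinates $\mu_{ji}$ are mutually independent. Given these, $\alpha$ is Dirichlet$(a/m,\dots,a/m)$. For positive constants $a,a_1,\dots,a_{13},\tau_2,\tau_3$ and for $\tau_1\ge0$,
$$\Pi(\sigma_i^{-2}\ge s)\le a_1e^{-a_2s^{a_3}}\ \ (s\text{ large}),\qquad\Pi(\sigma_i^{-2}<s)\le a_4s^{a_5}\ \ (s\text{ small}), \tag{5.1}$$
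$$\Pi\big(s<\sigma_i^{-2}<s(1+t)\big)\ge a_6s^{a_7}t^{a_8}e^{-a_9\sqrt s}\qquad(s>0,\ 0<t<1), \tag{5.2}$$
$$\Pi(m=j)\propto\exp\{-a_{10}\,j(\log j)^{\tau_1}\}\qquad(j\ge2). \tag{5.3}$$
Each $\mu_{ji}$ has a density that is at least $a_{11}e^{-a_{12}|\mu|^{\tau_2}}$, and $\Pi(|\mu_{ji}|>s)\le e^{-a_{13}s^{\tau_3}}$ for large $s$.

### 5.2. *Technical Assumptions on the Data Generating Process.*

This subsection is used only for the lower bound.

**ASSUMPTION 5.1.** *For some value $z^0$, the measure $P_0(z=z^0,w\in\cdot)$ is at least a positive multiple of the Lebesgue measure on $\mathcal W$.*

Fix a smooth function $B\ge0$ supported in $[-1,1]$ with $\sum_{j\in\mathbb Z}B(t-j)=1$. Then $B\le1$ and $\int B=1$. A random series of order $b$ is
$$\sum_{s\ge1}s^{-2}2^{-sb}\sum_{j\in\mathbb Z}\xi_{sj}B(2^st-j),$$
where the $\xi_{sj}$ are independent symmetric signs. Level $s$ has $C^b$ norm $O(s^{-2})$, so the sum is bounded in $C^b$ uniformly in the signs. Let $W_1,\dots,W_k$ be series of order $\beta$, and let $\tilde W_i$ be a series of order $\beta_i$ for $i\le q$. All of them are independent, and $\xi$ collects their signs.

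Fix a smooth compactly supported function $\chi$ with $\chi(1-t)=-\chi(t)$, $\chi\ge0$ on $(-\infty,1/2]$ and $\chi=1$ on $[0,1/3]$. Define
$$\psi^\xi_z(v,t)=\psi_z(v,t)+\kappa\frac{\chi(v_1)}{\phi(v_1)}\sum_{l=1}^kW_l(t_l)+\kappa\sum_{i=1}^q\frac{\chi(v_i)}{\phi(v_i)}\big[\tilde W_i(v_i)+\tilde W_i(1-v_i)\big]. \tag{5.4}$$
By antisymmetry, the added terms integrate to zero against $\phi$. So for all small $\kappa>0$ the links $\psi^\xi$ are admissible, with bounds that are uniform in $\xi$. We fix any such $\kappa$.

## 6. Proofs and Intermediate Results for Posterior Contraction Rates.

Below, $c$ and $C$ are positive constants that do not depend on $n$ or $\xi$, and $n$ is large. The main theorems follow from a prior thickness bound and an approximation lower bound.

**THEOREM 6.1.** *Let $\epsilon=\epsilon_n$ in the setting of Theorem 3.1, or $\epsilon=\bar\epsilon_n$ in the setting of Theorem 4.1. Then*
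$$\Pi\big(KL(p_0,p)\le C\epsilon^2\big)\ge\exp\{-n\epsilon^2(\log n)^C\}.$$

**THEOREM 6.2.** *In the setting of Theorem 3.2, for every $A>0$ there is $t>0$ such that, for almost every $\xi$ and all large $n$,*
$$d_{TV}\big(p(\cdot;\theta,m),p_0\big)>\epsilon_n(\log n)^{-t}\qquad\text{for all }\theta\text{ and all }m\le n\epsilon_n^2(\log n)^A.$$

### 6.1. *Proof of Theorems 3.1, 3.2 and 4.1.*

We combine the testing argument of Ghosal, Ghosh, and van der Vaart (2000) with the cumulative risk bound of Barron (1998). Let $Q_n=\int P^nd\Pi$ and $\Lambda_n=\log(dP_0^n/dQ_n)$. The chain rule gives $n\mathcal R_n=E_0\Lambda_n$. Restricting the prior to the set in Theorem 6.1 and applying Jensen's inequality, we get
$$n\mathcal R_n\le b_n:=n\epsilon^2(\log n)^{t_0}$$
for some $t_0$. This proves the upper bounds on $\mathcal R_n$.

Since $E_0(\Lambda_n)_-\le E_0e^{-\Lambda_n}\le1$, Markov's inequality gives $P_0^n(\Lambda_n>b_n\log n)\to0$. For any parameter set $\mathcal B$ and any event $\mathcal A$, Bayes' formula gives
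$$E_0\big[\Pi(\mathcal B|\mathcal D_n)\,1\{\mathcal A,\ \Lambda_n\le b_n\log n\}\big]\le e^{b_n\log n}\int_{\mathcal B}P^n(\mathcal A)\,d\Pi. \tag{6.1}$$

Lemma A.5 provides sets $\mathcal F_M\subset\{m\le M\}$ with $\Pi(\mathcal F_M^c)\le Ce^{-cM}$ and with $1/n$-nets of log cardinality at most $CM\log n$. Let $\eta\ge4/n$. For each element $P'$ of the net, choose an event that maximizes $P'-P_0$. Reject $P_0$ if the sample frequency of one of these events exceeds its $P_0$-probability by more than $\eta/4$. By Hoeffding's inequality, the acceptance event $\mathcal A$ satisfies
$$P_0^n(\mathcal A^c)\le e^{CM\log n-n\eta^2/8},\qquad P^n(\mathcal A)\le e^{-n\eta^2/8}\ \text{ if }p\in\mathcal F_M,\ d_{TV}(p,p_0)>\eta. \tag{6.2}$$

Take $M=\lceil b_n\log^2n\rceil$ and $n\eta^2=b_n\log^4n$. By (6.1) and (6.2), the posterior probabilities of $\mathcal F_M^c$ and of $\{d_{TV}(p,p_0)>\eta\}$ tend to zero. This completes the proof of Theorems 3.1 and 4.1. It also shows that the posterior concentrates on $m\le n\epsilon_n^2(\log n)^{t_0+3}$, so Theorem 6.2 gives the first claim of Theorem 3.2.

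For the second claim, take $\eta=\epsilon_n(\log n)^{-t}$ from Theorem 6.2 and $M=\lfloor n\eta^2/\log^2n\rfloor$. Every element of $\mathcal F_M$ is then farther than $\eta$ from $p_0$. By (6.2), $P_0^n(\mathcal A)\to1$ and $Q_n(\mathcal A)\le Ce^{-cM}$. The data processing inequality yields
$$n\mathcal R_n\ge P_0^n(\mathcal A)\log\frac1{Q_n(\mathcal A)}-\log2\ge cM.$$
Increasing $t$ gives the stated form. $\square$

### 6.2. *Proof of Theorem 6.1.*

Put $h=\epsilon^{1/\beta}$, $h_i=\epsilon^{1/\beta_i}$ and $L_i=\min\{N_i,1/h_i\}$. Let $(r,r')=(D,1)$ for common scales and $(r,r')=(k,2)$ for the kernels (4.2). In both cases, (2.3) and the choice of $\epsilon$ give
$$n\epsilon^2\ge\max\Big\{h^{-r}\prod_iL_i,\ h^{-r'}\Big\}. \tag{6.3}$$

**Step 1: the covariates.** We construct at most $h^{-r}(\log n)^C$ kernels $K_j$ and a function $S>0$ on $\mathcal W$ with the following property. For every $f$ on $\mathbb R^k$ with $f\ge c_0>0$ and $\|f\|_{C^\beta}\le C_0$, there are $\gamma_j>0$ such that, uniformly on $\mathcal W$,
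$$\sum_j\gamma_jK_j(w)=S(w)\,[f(u(w))+O(\epsilon)],\qquad|\log\gamma_j|\le h^{-r'}(\log n)^C. \tag{6.4}$$
The kernels, $S$ and the constants depend on $f$ only through $c_0$ and $C_0$. The locations are bounded, all $\sigma_i^w$ equal one number $\sigma\in[h/\log n,h]$, and $1\le s_{ji}^{-2}\le C$ in the case of (4.2).

*Common scales.* Take $\sigma=h/\log n$. The index depends on $w$ only through its projection on $V$. All our locations lie in $V$, so the factor of $K_j$ that involves $V^\perp$ is the same for all $j$ and can be absorbed in $S$. We may therefore work in $V=\mathbb R^d$, with $\mathcal W$ replaced by its projection.

Let $g$ range over a $\sqrt h$-net in $\mathcal W$ of size $O(h^{-d/2})$. Choose a $k$-dimensional subspace $V_g$ that contains $\nabla u_1(g),\dots,\nabla u_k(g)$. Let $\rho$ range over the points of norm at most $\sqrt h$ in a cubic lattice of mesh $h$ in $V_g$. There are $O(h^{-D})$ pairs $(g,\rho)$.

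Write $\Delta=w-g=\Delta_\parallel+\Delta_\perp$, with $\Delta_\parallel\in V_g$ and $\Delta_\perp\perp V_g$, and define
$$Q_{g\rho}(w)=|\Delta-\rho|^2+|\rho|^2=|\Delta_\perp|^2+\tfrac12|\Delta_\parallel|^2+2\big|\rho-\tfrac12\Delta_\parallel\big|^2.$$
The minimum over pairs is at most $h$, as one sees by taking the nearest $g$ and $\rho=0$. Call a pair *active* at $w$ if $Q_{g\rho}(w)$ is within $h^2$ of the minimum.

An active pair has $|\Delta|\le2\sqrt h$. Rounding the coordinates of $\Delta_\parallel/2$ toward zero therefore gives an allowed lattice point $\rho'$ with $|\rho'-\Delta_\parallel/2|^2\le kh^2$. Comparing $(g,\rho)$ with $(g,\rho')$ gives $|\rho-\Delta_\parallel/2|\le Ch$. Since $u'(g)\Delta_\perp=0$, every active pair satisfies
$$|\Delta|\le2\sqrt h,\qquad u(w)=t_{g\rho}+O(h),\qquad\text{where }t_{g\rho}=u(g)+2u'(g)\rho. \tag{6.5}$$

Let $T_{g\rho}$ be the Taylor polynomial of $f$ at $t_{g\rho}$ of degree $\lceil\beta\rceil-1$. Let $\Psi_{g\rho}$ be the Taylor polynomial at zero, of degree $d_0=\lceil2\beta\rceil$, of $\Delta\mapsto T_{g\rho}(u(g+\Delta))$. Its coefficients are uniformly bounded, and $\Psi_{g\rho}(0)=f(t_{g\rho})+O(\sqrt h)\ge c_0/2$. By (6.5), $\Psi_{g\rho}(\Delta)=f(u(w))+O(h^\beta)$ for active pairs.

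Lemma A.1 gives a constant $\Lambda$, a function $E$, and coefficients $c_{g\rho\iota}\in[c,C]$ indexed by $\iota\in\{0,\dots,d_0\}^d$. The ratio $\sum_\iota c_{g\rho\iota}e^{\Lambda\iota\cdot\Delta}/E(\Delta)$ is bounded for all pairs, and it equals $f(u(w))+O(h^\beta)$ for active pairs. Set
$$S(w)=\sum_{g,\rho}e^{-Q_{g\rho}(w)/2\sigma^2}E(w-g).$$
As $1\le E(w-g)\le C$, the inactive pairs contribute a fraction at most $Ch^{-D}e^{-(\log n)^2/2}=o(\epsilon)$ of $S(w)$. Hence
$$\sum_{g,\rho,\iota}c_{g\rho\iota}\exp\Big\{-\frac{Q_{g\rho}(w)}{2\sigma^2}+\Lambda\iota\cdot(w-g)\Big\}=S(w)\,[f(u(w))+O(\epsilon)].$$
Completing the square shows that each term on the left is $\gamma e^{-|w-\mu|^2/2\sigma^2}$, with
$$\mu=g+\rho+\sigma^2\Lambda\iota,\qquad\log\gamma=-|\rho|^2/2\sigma^2+O(1).$$
Since $|\rho|^2\le h$, this proves (6.4).

*Component specific scales.* Take $\sigma=h$. Lemma A.2, applied in the $k$ arguments of $f$, writes $f(t)+O(\epsilon)$ as a positive combination of the functions $e^{-|t-\tau|^2/2h^2}$. Here $\tau$ runs over a lattice of mesh $h/\log n$, and the coefficients are of order $(\log n)^{-k}$. For $t\in u(\mathcal W)$, the terms with $|\tau|>1+\max|u|$ are negligible, and we drop them.

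Put $S(w)=\exp\{(|u(w)|^2-\Lambda|w|^2)/2h^2\}$ for a large constant $\Lambda$. Then
$$S(w)e^{-|u(w)-\tau|^2/2h^2}=\exp\Big\{-\frac{\Lambda|w|^2-2\tau\cdot u(w)+|\tau|^2}{2h^2}\Big\}.$$
The numerator in the exponent is a quadratic without cross products, and its coefficients on the $w_i^2$ lie in $[1,2\Lambda]$. So the right side is a kernel (4.2) with a bounded location, multiplied by a constant $\exp\{O(h^{-2})\}$. This proves (6.4).

**Step 2: the responses.** Let $J=\{i:N_i\le1/h_i\}$. Rounding does not increase $KL$, so we may suppose that $v_i$ is observed for all $i\notin J$. For the rest of this proof write $y$ for $y_J$ and $x$ for $(v_i)_{i\notin J}$. Then
$$p_0(y,x|z,w)=\Phi(A_y)\,\phi(x)\,\psi_{yz}(x,u(w)).$$
Here $\Phi$ is the standard normal measure and $\Phi(A_y)\ge c/N_J\ge c/n$. The function $\psi_{yz}$ is the $\Phi$-average of $\psi_z$ over $A_y$, and it inherits the bounds of Definition 2.1.

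Apply Lemma A.2 to $\psi_{yz}$ in the variable $x$. It gives a lattice with cell volume $\upsilon$ and a function $\tilde\psi_{yz}$. Let $\Theta_{yz\nu}(w)$ be the left side of (6.4) for $f=\tilde\psi_{yz}(\nu,\cdot)$. With $\mathbf h=(h_i)_{i\notin J}$, define
$$f_{yz}(x,w)=\Phi(A_y)\sum_{|\nu|\le2\log n}\upsilon\,\phi(x)\phi(x;\nu,\mathbf h)\,\Theta_{yz\nu}(w),$$
where $\nu$ runs over the lattice. If $x$ is absent, apply (6.4) directly to $\psi_{yz}$. The omitted lattice points are negligible when $|x|\le\log n$, so
$$f_{yz}=S\,p_0\,(1+O(\epsilon))\ \text{ for }|x|\le\log n,\qquad f_{yz}\le CS\,p_0\ \text{ for all }x. \tag{6.6}$$

In each coordinate,
$$\phi(x_i)\phi(x_i;\nu_i,h_i)=\phi\Big(\nu_i;0,\sqrt{1+h_i^2}\Big)\,\phi\Big(x_i;\frac{\nu_i}{1+h_i^2},\frac{h_i}{\sqrt{1+h_i^2}}\Big).$$
Thus $f_{yz}$ is a positive combination of products of a kernel $K_j(w)$ and a normal density in $x$ with common scales. Turn each term into a mixture component. Place its latent location for $(y,z)$ at the grid point $(y,z)$, and give a coordinate with $N_i$ cells the scale $1/(N_i\log n)$. Pool the components over $(y,z)$ and normalize the weights, which only multiplies $S$ by a constant.

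Call the result $(\theta^*,m^*)$. Its locations are $O(\log n)$. By (6.3), the number $m^*$, the inverse scales and all $|\log\alpha_j^*|$ are at most $n\epsilon^2(\log n)^C$.

**Step 3: a neighborhood of $\theta^*$.** Let $\eta=n^{-A}$ for a large constant $A$. Consider parameters with $m=m^*$ such that each location is within $\eta$ of its target, and each $\alpha_j$, $\sigma_i^{-2}$ and $s_{ji}^{-2}$ is within a factor $1+\eta$ of its target.

For these parameters, $\alpha_jK_j(w)$ changes by a factor $1+O(1/n)$. So does each normal density in $x$ on $\{|x|\le\log n\}$. Each component puts probability $O(e^{-c\log^2n})$ outside its own cell $A_y\times A_z$. Recall that $S$ is common to all $(y,z)$ and that $\Phi(A_y)\ge c/n$. By (6.6), the normalizing constant in (3.2) is $S(w)(1+O(\epsilon))$, and
$$p/p_0=1+O(\epsilon)\ \text{ on }\{|x|\le\log n\},\qquad P(|x|>\log n)=O(1/n).$$
For the second claim, note that each component's probability of $\{|x|>\log n\}$ changes by $O(1/n)$, and use the second part of (6.6).

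Near $s=1$ we have $-\log s\le1-s+C(1-s)^2$. So the set $\{|x|\le\log n\}$ contributes at most $P(|x|>\log n)+C\epsilon^2\le C\epsilon^2$ to $KL(p_0,p)$. Also, $p$ is a convex combination of terms that lie between $\exp\{-n^C(1+|x|^2)\}$ and $n^C$. Since $p_0$ has normal tails, the set $\{|x|>\log n\}$ contributes $o(1/n)$. Hence $KL(p_0,p)\le C\epsilon^2$.

By Section 5.1, the restrictions on $m$, $\mu$, $\sigma$ and $s$ have prior probability at least $\exp\{-n\epsilon^2(\log n)^C\}$. Write $\alpha_j=\Gamma_j/\sum_l\Gamma_l$ with independent $\Gamma_j\sim\text{Gamma}(a/m^*,1)$. The restriction on $\alpha$ holds if $\alpha_j^*\le\Gamma_j\le(1+\eta)\alpha_j^*$ for all $j$. This event has probability at least
$$\prod_{j=1}^{m^*}\frac{c\eta}{m^*}(\alpha_j^*)^{a/m^*}\ge\exp\Big\{-Cm^*\log n-a\max_j|\log\alpha_j^*|\Big\},$$
which is of the required order. $\square$

### 6.3. *Proof of Theorem 6.2.*

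A *softmax average* with $M$ terms is a function
$$F(w)=\frac{\sum_{j=1}^M\omega_je^{\ell_j(w)}}{\sum_{j=1}^Me^{\ell_j(w)}},$$
where $\omega_j\in[0,1]$ and the $\ell_j$ are arbitrary affine functions. Its *cells* are the convex sets $\{w:\ell_j(w)=\max_i\ell_i(w)\}$. Put $W(w)=\sum_lW_l(u_l(w))$ and $\delta_s=s^{-2}2^{-s\beta}$. The next result is the source of the exponent $D$ in the lower bound.

**PROPOSITION 6.3.** *Let $u$ be curved. Let $f_1,f_2$ be nonrandom functions with $C^{\min\{\beta,1\}}(\mathcal W)$ norms at most $C_0$. For large $M$, with probability at least $1-e^{-c\log^3M}$, every softmax average $F$ with at most $M$ terms satisfies*
$$\int_{\mathcal W}|f_1+\kappa W-f_2F|\,dw\ge cM^{-\beta/D}(\log M)^{-9\beta-2}.$$
*The constants and the threshold for $M$ depend on $f_1,f_2$ only through $C_0$.*

PROOF. Let $s$ be the least integer with $2^s\ge M^{1/D}(\log M)^9$, so that $s$ is of order $\log M$. We work on the event of Lemma A.4 and bound the integral below by $c\delta_s$.

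Fix $\lambda$ as in Definition 2.2. There is an open subset of $\mathcal W$ on which the determinant of $H(w,\lambda)$ on $V\times\mathbb R^k$ is at least $c$ in absolute value. We can take this set to be the product of a ball in $V$ and a ball in $V^\perp$. By Fubini's theorem, it is enough to prove the bound on each $d$-dimensional slice $\Omega$ parallel to $V$.

After repetitions are discarded, the cells of $F$ partition $\Omega$ up to null sets. Those of volume at least $|\Omega|/2M$ cover at least half of $\Omega$. It is therefore enough to show that each such cell $\mathcal C$ satisfies
$$\int_{\mathcal C}|f_1+\kappa W-f_2F|\ge c\,\delta_s|\mathcal C|. \tag{6.7}$$

By John's ellipsoid theorem, $\mathcal C$ contains a parallelepiped $w_0+\mathsf A[-2,2]^d$ with $|\det\mathsf A|\ge c|\mathcal C|$. Let $\tilde u(b)=u(w_0+\mathsf Ab)$. The bordered Hessian of $\tilde u$ is
$$\begin{pmatrix}\mathsf A^\top&0\\0&I\end{pmatrix}H\begin{pmatrix}\mathsf A&0\\0&I\end{pmatrix}.$$
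Its determinant is $(\det\mathsf A)^2\det H$, which is at least $cM^{-2}$ in absolute value. The matrix has order $d+k=2D$. So at every $b\in[-1,1]^d$, one of its entries is at least $cM^{-1/D}$ in absolute value.

Mixed second derivatives are linear combinations of second derivatives in the directions $e_i$ and $e_i+e_j$, $i\ne j$. By the pigeonhole principle, there are one such direction $e$, an index $l$ and an order $r\in\{1,2\}$ for which the set
$$\mathcal E=\{b\in[-1,1]^d:\ |\partial_e^r\tilde u_l(b)|\ge cM^{-1/D}\}$$
has volume at least $c$.

Every line parallel to $e$ meets $\mathcal E$ in at most $C$ intervals, where $C$ depends only on $u$. For polynomial $u$ this follows by counting roots. For analytic $u$, consider the sets
$$\{t\in\mathbb R:\ w+t\Delta\in\mathcal W,\ |(d/dt)^ru_l(w+t\Delta)|\ge\eta\}.$$
They form a family, indexed by $(w,\Delta,\eta)$, that is definable in the real field with restricted analytic functions. That structure is o-minimal, so the members of a definable family have a uniformly bounded number of connected components (van den Dries (1986; 1998, Chapter 3)).

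Let $\vartheta=1/(4\log4M)$. Pack each of these intervals with as many nonoverlapping segments $\{b+t\vartheta e:|t|\le1\}$ as possible. This leaves a length at most $C\vartheta$ uncovered on each line. Consider one packed segment and let $\gamma(t)=w_0+\mathsf A(b+t\vartheta e)$.

First, $b\pm e\in[-2,2]^d$. By Lemma A.3, $F\circ\gamma$ is holomorphic and bounded by 5 on the disc of radius 2.

Second, the function $g=u_l\circ\gamma$ satisfies on $[-1,1]$
$$|g^{(r)}|\ge cM^{-1/D}\vartheta^2\ge H_0:=36s^62^{-s}$$
for large $M$. We claim that $|\{t:|g(t)-\tau|\le2^{-s}\}|\le s^{-3}$ for every $\tau$. If $r=1$, the measure is at most $2\cdot2^{-s}/H_0$. If $r=2$, split $[-1,1]$ into the interval on which $|g'|\le(2^{-s}H_0)^{1/2}$ and at most two others. Each of the three contributes at most $2(2^{-s}/H_0)^{1/2}=s^{-3}/3$. This proves the claim.

Lemma A.4 now shows that the average of $|f_1+\kappa W-f_2F|$ over the segment is at least $\kappa\delta_s/16$. Integrating over the lines, the left side of (6.7) is at least $|\det\mathsf A|\,(|\mathcal E|-C\vartheta)\,\kappa\delta_s/16$. This proves (6.7) for large $M$. $\square$

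We turn to Theorem 6.2. Let $h=\epsilon_n^{1/\beta}$ and $L_i=\min\{N_i,\epsilon_n^{-1/\beta_i}\}$, so that $n\epsilon_n^2=h^{-D}\prod_iL_i$. Call response coordinate $i$ *fine* if $L_i\ge\log^4n$. Every continuous coordinate is fine. Call an interval *observable* if the coordinate is continuous, or if the interval is a union of rounding cells up to its endpoints.

**Step 1: large response scales.** Let $i$ be fine and put $\sigma_0=(\log n)^4/L_i\le1$. We show that, with probability at least $1-e^{-c\log^4n}$, every mixture with $\sigma_i^v\ge\sigma_0$ has $d_{TV}(p,p_0)\ge c\epsilon_n/\log^2n$.

Choose $s$ with $L_i/4<2^s\le L_i/2$. Put $\delta=s^{-2}2^{-s\beta_i}$, which is at least $c\epsilon_n/\log^2n$. Let $E_j$ be the smallest observable interval that contains $(2^{-s}(j-1),2^{-s}(j+1))$. Keep the multiples $j$ of four for which $E_j\subset[1/6,1/3]$. These intervals are disjoint and there are at least $cL_i$ of them.

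Condition on all signs except the corresponding level $s$ signs $\xi_j$ of $\tilde W_i$. By (5.4), $P_0(v_i\in E_j)$ is a constant plus $\kappa\delta2^{-s}\xi_j$. For a fixed function $g$, at least one of the two values of $\xi_j$ puts this probability at distance at least $\kappa\delta2^{-s}$ from $\int_{E_j}g$. By Hoeffding's inequality,
$$\sum_j\Big|P_0(v_i\in E_j)-\int_{E_j}g\Big|\ge c\delta \tag{6.8}$$
except with probability $e^{-cL_i}$.

Under the model, the marginal density of $v_i$ is a mixture of normal densities with scale at least $\sigma_0$. It is holomorphic and bounded by $C/\sigma_0\le Cn$ on the strip of half-width $\sigma_0$. Expand it to order $O(\log n)$ on $O(1/\sigma_0)$ subintervals of $[0,1]$ and round the coefficients. This gives a nonrandom uniform $1/n$-net for all such densities, of log cardinality at most $C\sigma_0^{-1}\log^2n=o(L_i)$. A union bound extends (6.8) to all of them. The left side of (6.8) is then at most $2d_{TV}(p,p_0)$, which proves the claim.

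**Step 2: small response scales.** It remains to consider mixtures with $m\le n\epsilon_n^2(\log n)^A$ and $\sigma_i^v<(\log n)^4/L_i$ for every fine $i$.

For a fine coordinate, choose at least $cL_i$ disjoint observable intervals in $[1/6,1/3]$ with lengths in $[1/L_i,2/L_i]$. For any other coordinate $i$, take the single interval $\mathbb R$ if $i>1$, and $(-\infty,\lfloor N_1/2\rfloor/N_1]$ if $i=1$. Let $R$ range over the products of these intervals, and let $R'$ be the image of $R$ under $v_1\mapsto1-v_1$. All these boxes are observable and disjoint up to null sets.

With $L=\prod_{i\text{ fine}}L_i$, the number of boxes is of order $L$, and $L\ge(\log n)^{-4q}\prod_iL_i$. The quantities $\Phi(R)$, $\Phi(R')$ and
$$c_R=\int_R\chi(v_1)\prod_{i>1}\phi(v_i)\,dv$$
are all of order $1/L$. Condition on $\tilde W_1,\dots,\tilde W_q$. By (5.4), the probabilities $U_0(w)=P_0(R|z^0,w)$ and $U_0'(w)=P_0(R'|z^0,w)$ satisfy
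$$U_0=c_R(f_{1R}+\kappa W),\qquad U_0+U_0'=c_Rf_{2R}.$$
The functions $f_{1R}$ and $f_{2R}$ do not depend on $W$ and are uniformly bounded in $C^{\min\{\beta,1\}}(\mathcal W)$.

Let $M=\lceil h^{-D}(\log n)^{A+9q+1}\rceil$. Then $\log M$ is of order $\log n$, and there are at most $n$ boxes. With probability at least $1-ne^{-c\log^3n}$, the conclusion of Proposition 6.3 holds for every pair $(f_{1R},f_{2R})$. We work on this event.

Say that component $j$ is *near* $R$ if, for every fine $i$, the location $\mu_{ji}^v$ is within $(\log n)^5/L_i$ of the $i$th side of $R$ or of $R'$. A component that is not near $R$ gives $R\cup R'$ probability at most $2e^{-(\log n)^2/2}$. Each component is near at most $C(\log n)^{5q}$ boxes. So at least half of the boxes have at most $Cm(\log n)^{5q}/L\le M$ near components.

Fix such a box. Let $U(w)$ and $U'(w)$ be the contributions of its near components to $P(R|z^0,w)$ and $P(R'|z^0,w)$. Put $F=U/(U+U')$, or $F=0$ if there is no near component. The normalizing constant of the $\pi_j$ cancels in this ratio. So does the quadratic part of $\log K_j$, because the scales are common. Hence $F$ is a softmax average with at most $M$ terms. Since $F(U+U')=U$,
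$$c_R|f_{1R}+\kappa W-f_{2R}F|=|(1-F)(U_0-U)-F(U_0'-U')|\le|U_0-U|+|U_0'-U'|.$$
Integrate in $w$ and sum over these boxes. Assumption 5.1 and Proposition 6.3 give
$$d_{TV}(p,p_0)\ge cM^{-\beta/D}(\log M)^{-9\beta-2}-Cne^{-(\log n)^2/2}>\epsilon_n(\log n)^{-t}$$
for some $t>2$. The exceptional probabilities in both steps are summable in $n$, and the Borel-Cantelli lemma completes the proof. $\square$

## 7. Conclusions and Future Work.

In the index models of Section 2, the NP posterior does better than the rate for a full Hölder class. For curved indices and typical links the improvement stops at $(d+k)/2$ effective covariates. For indices such as (4.1) with $k\ge2$, component specific scales recover the remaining $(d-k)/2$ dimensions, which gives an asymptotic reason to use them.

Several questions remain open. We have not matched the powers of $\log n$ or allowed the discrete covariates to have growing supports. When the bordered Hessian has rank below $d+k$ everywhere, we prove only the upper bound. The lower bound concerns the model (3.1)–(3.2) and does not cover component means that are linear in the covariates. The exact rate for the kernels (4.2) with a general curved index is also unknown.

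## Appendix.

**LEMMA A.1.** *Fix an integer $d_0\ge1$ and constants $0<c_1\le C_1$. There is $\Lambda\ge1$ with the following property, where $E(\Delta)=\prod_{l=1}^d(1+e^{\Lambda\Delta_l})^{d_0}$. Let $\Psi$ be a polynomial on $\mathbb R^d$ of degree at most $d_0$, with coefficients bounded by $C_1$ and $\Psi(0)\ge c_1$. Then there are $c_\iota\in[c,C]$, $\iota\in\{0,\dots,d_0\}^d$, such that $\sum_\iota c_\iota e^{\Lambda\iota\cdot\Delta}/E(\Delta)$ lies in $[c_1/2,2C_1]$ for all $\Delta$ and equals $\Psi(\Delta)+O(|\Delta|^{d_0+1})$ for $|\Delta|\le1$, uniformly in $\Psi$.*

PROOF. Put $s_l=e^{\Lambda\Delta_l}/(1+e^{\Lambda\Delta_l})$, so that $\Delta_l=\Lambda^{-1}\log(s_l/(1-s_l))$. Regard $\Psi$ as a function of $s$ and take its Taylor polynomial of degree $d_0$ at $(1/2,\dots,1/2)$. The constant term is $\Psi(0)$ and the other coefficients are $O(1/\Lambda)$.

Express this polynomial in the Bernstein basis
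$$\prod_l\binom{d_0}{\iota_l}s_l^{\iota_l}(1-s_l)^{d_0-\iota_l}=\frac{e^{\Lambda\iota\cdot\Delta}}{E(\Delta)}\prod_l\binom{d_0}{\iota_l}.$$
The basis functions are positive and sum to one, so all the Bernstein coefficients are $\Psi(0)+O(1/\Lambda)$. Fix $\Lambda$ so large that they lie in $[c_1/2,2C_1]$, and let $c_\iota$ be these coefficients multiplied by the binomial factors. Taylor's theorem gives the remainder bound. $\square$

The next lemma is a version of the deconvolution argument that is standard for normal mixtures; compare Kruijer, Rousseau, and van der Vaart (2010).

**LEMMA A.2.** *Let $f(x,t)\ge c_0>0$ be uniformly bounded in $C^{b_i}$ as a function of each $x_i$ and in $C^\beta$ as a function of $t$. The argument $t$ may be absent. Let $n^{-1/2}\le\epsilon\le n^{-c}$ and $\mathbf h=(h_i)$ with $h_i=\epsilon^{1/b_i}$. Let $\nu$ range over the lattice $\prod_i(h_i/\log n)\mathbb Z$, which has cell volume $\upsilon$. For large $n$ there is $\tilde f\ge c_0/2$, uniformly bounded in $C^\beta$ as a function of $t$, such that*
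$$\sum_\nu\upsilon\,\tilde f(\nu,t)\,\phi(x;\nu,\mathbf h)=f(x,t)+O(\epsilon)$$
*uniformly in $(x,t)$. In particular, $\sum_\nu\upsilon\,\phi(x;\nu,\mathbf h)\le C$.*

PROOF. Let $K$ be a function on $\mathbb R$ whose Fourier transform $\hat K$ is real, even, smooth, compactly supported and equal to one near zero. Let $\tilde K$ have Fourier transform $\hat K(\omega)e^{\omega^2/2}$. Both are Schwartz functions with integral one, and all higher moments of $K$ vanish.

Define $\tilde f$ by convolving $f$ in each $x_i$ with $h_i^{-1}\tilde K(\cdot/h_i)$. Then $\tilde f\to f$ uniformly, and the bound in $t$ is preserved up to a constant. The integral of $G(\nu)=\tilde f(\nu,t)\phi(x;\nu,\mathbf h)$ is the convolution of $f$ with the kernels $h_i^{-1}K(\cdot/h_i)$. Taylor expansion in one coordinate at a time shows that it equals $f(x,t)+O(\sum_ih_i^{b_i})$.

The function $G$ is entire. Its $L_1$ norm stays bounded when each $\nu_i$ is shifted by an imaginary number of modulus at most $h_i$. Hence $|\hat G(\omega)|\le Ce^{-\sum_ih_i|\omega_i|}$. By Poisson summation, the lattice sum differs from the integral by $O(n^{-2\pi})$. $\square$

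**LEMMA A.3.** *Let $F$ be a softmax average with at most $M$ terms, and suppose that $w-\Delta$ and $w+\Delta$ lie in the same cell. Then $\zeta\mapsto F(w+\zeta\Delta)$ is holomorphic and bounded by 5 on the disc $|\zeta|\le1/T$, where $T=2\log4M$.*

PROOF. Let the cell be that of $\ell_j$, and write $(\ell_i-\ell_j)(w+\zeta\Delta)=-t_i+\zeta r_i$. This is nonpositive at $\zeta=\pm1$, so $|r_i|\le t_i$. Divide the numerator and the denominator of $F$ by $e^{\ell_j}$, and let $|\zeta|\le1/T$.

If $t_i>T$, then $|e^{-t_i+\zeta r_i}|\le e^{-T/2}=1/(4M)$, because $T\ge2$. If $t_i\le T$, then $|\zeta r_i|\le1$, so the real part of $e^{-t_i+\zeta r_i}$ is at least half of its modulus. Let $\Sigma$ be the sum of the moduli in the second group. The term $i=j$ gives $\Sigma\ge1$. The denominator has modulus at least $\Sigma/2-1/4$, and the numerator has modulus at most $\Sigma+1/4$. The ratio is at most 5. $\square$

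Call a segment $\gamma(t)=w+t\Delta$, $|t|\le1$, in $\mathcal W$ *$s$-spread* if, for some $l$,
$$|\{t\in[-1,1]:|u_l(\gamma(t))-\tau|\le2^{-s}\}|\le s^{-3}\qquad\text{for all }\tau\in\mathbb R.$$

**LEMMA A.4.** *Let $f_1,f_2$ be as in Proposition 6.3. For large $s$, with probability at least $1-e^{-s^3/9}$,*
$$\int_{-1}^1\big|f_1(\gamma(t))+\kappa W(\gamma(t))-f_2(\gamma(t))G(t)\big|\,dt\ge\kappa\delta_s/8$$
*for every $s$-spread segment $\gamma$ and every $G$ that is holomorphic and bounded by 5 on the disc of radius 2 and real on the real axis.*

PROOF. First fix an $s$-spread segment, its index $l$, and any bounded real function $G$. Let $b_j=\int_{-1}^1B(2^su_l(\gamma(t))-j)\,dt$. Then $b_j\le s^{-3}$ and $\sum_jb_j=2$. So either the even or the odd integers form a set $I$ with $b:=\sum_{j\in I}b_j\ge1$. The sets $E_j=\{t:|2^su_l(\gamma(t))-j|<1\}$, $j\in I$, are disjoint.

Condition on all signs except the level $s$ signs $\xi_j$ of $W_l$ with $j\in I$. The integral over $E_j$ then depends only on $\xi_j$. By the triangle inequality, its two possible values add up to at least $2\kappa\delta_sb_j$. The whole integral is therefore at least $\kappa\delta_s\sum_{j\in I}b_j\eta_j$, with independent Bernoulli$(1/2)$ variables $\eta_j$. By Hoeffding's inequality, it is below $\kappa\delta_s/4$ with probability at most
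$$\exp\Big\{-\frac{b^2}{8\sum_{j\in I}b_j^2}\Big\}\le e^{-s^3/8}.$$

The $j$th Taylor coefficient of an allowed $G$ is at most $5\cdot2^{-j}$ in absolute value. Truncating after $O(s)$ terms and rounding gives a uniform $c\kappa\delta_s$-net on $[-1,1]$ of size $e^{Cs^2}$. The $s$-spread segments have a net of $s$-spread segments, of size $e^{Cs}$, that approximates their endpoints within $(c\kappa\delta_s)^{1/\min\{\beta,1\}}$.

The functions $f_1$, $f_2$ and $W$ have nonrandom Hölder bounds. For small $c$, passing to the two nets therefore changes the integral by at most $\kappa\delta_s/8$. A union bound over the nets finishes the proof. $\square$

**LEMMA A.5.** *For either choice of kernels and $3\le M\le n$, there is a parameter set $\mathcal F_M\subset\{m\le M\}$ with $\Pi(\mathcal F_M^c)\le Ce^{-cM}$ whose conditional distributions have a $1/n$-net in $d_{TV}$ of log cardinality at most $CM\log n$.*

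PROOF. For a large constant $A$, define $\mathcal F_M$ by
$$m\le M,\qquad|\mu_{ji}|\le n^A,\qquad e^{-n}\le\sigma_i^{-2}\le n^A,\qquad s_{ji}^{-2}\le n\qquad(j\le m).$$
Section 5.1 and the Gamma tail give $\Pi(\mathcal F_M^c)\le Ce^{-cM}+CMe^{-cn}$, which implies the first claim.

Rounding does not increase $d_{TV}$, so it is enough to cover the latent densities $\sum_j\pi_j(z,w)\phi(v;\mu_j^v,\sigma^v)$. Write $\pi_j(z,w)\propto\exp\{b_{jz}+r_j(w)\}$ with $\max_jb_{jz}=0$. Here $r_j$ is a polynomial of degree at most two with no constant term and with coefficients bounded by $n^C$. For large $C'$, replacing $b_{jz}$ by $\max\{b_{jz},-n^{C'}\}$ changes the vector $\pi$ by at most $e^{-n}$ in $\ell_1$.

The $b_{jz}$, the coefficients of the $r_j$, the $\mu_{ji}^v$ and the $\log\sigma_i^v$ are now $O(M)$ parameters in intervals of polynomial length. The latent density is Lipschitz in them in $L_1(dv)$, with a polynomial constant that is uniform in $(z,w)$. A grid of polynomially small mesh for each $m\le M$ gives the net. $\square$
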